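# A Short Proof of the Complexity of Configuration With Several Additive Costs Over Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive configurator must show which values can still be completed to a solution within the user's budgets. Andersen, Hadzic, and Pisinger determined the complexity of this task when the solutions are given by a *multi-valued decision diagram* (MDD) and the costs are *additive*. It is NP-hard for two costs, even over Boolean variables with positive linear coefficients. For two costs it has a pseudo-polynomial algorithm if the cost entries are nonnegative integers. If they are nonnegative rationals, it has a fully polynomial approximation scheme that may slightly exceed one budget. It is strongly NP-hard when the number of costs is part of the input.

We give a short proof of this classification that cites only the NP-hardness of 3-SAT. Both hardness results follow from one construction, in which the diagram checks the clauses and the costs check that two bit strings are equal. No partition, subset-sum or packing problem is needed. Both algorithms follow from one classical recurrence.

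## 1. Introduction

A customer who configures a product chooses options one at a time, often under several limits such as price, weight and delivery time. After each choice the system should display the *valid domains*, i.e. the options that still belong to an acceptable product. To make this fast, the feasible products are commonly compiled in advance into a decision diagram. The question is then how hard valid domains are to compute in terms of the size of the diagram.

Andersen, Hadzic, and Pisinger (2010) answered this question for additive costs. Their main theoretical result is a classification in four parts, for an MDD with $n$ variables and edge set $E$.

- **(a)** With two costs the problem is NP-hard, even for Boolean variables and linear costs with positive coefficients (their Proposition 3).
- **(b)** For two costs with nonnegative integer entries and bounds $K_1,K_2$, it can be solved in $O(|E|\cdot(\min\{K_1,K_2\}+1))$ time (their Section 5.2).
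- **(c)** For two costs with nonnegative entries, $O(|E|\cdot n/\epsilon)$ time suffices if one bound may be exceeded by a factor $1+\epsilon$ (their Propositions 4–6).
- **(d)** When the number of costs is part of the input, the problem is strongly NP-hard (their Theorem 7).

Their reductions for (a) and (d) start from Partition and Bin Packing. The reductions are brief because these problems are essentially special cases of the configuration problem. The work lies in the cited hardness proofs, which pass through three-dimensional matching and further numerical constructions (Garey & Johnson, 1979). Their algorithms maintain sorted lists of Pareto-optimal cost pairs, which have to be merged and then scanned in opposite directions.

In this paper we prove all four parts without these tools. The simplification comes from letting the diagram take part in the reduction. If every variable occurrence in a 3-CNF formula gets its own name, a diagram of linear size checks all the clauses. It remains to check that the occurrences of each variable agree, which says that two bit strings are equal. Comparing the strings as binary numbers takes two costs and gives (a). Comparing them bit by bit takes many costs with entries 0 and 1, and gives (d).

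Measured from 3-SAT, this proof of the classification is simpler than any we know of. The gain over the best earlier arguments lies in (a), where we need no intermediate problem, slack numbers or analysis of carries, and in obtaining (d) from the same construction. For (b), (c) and (d) taken separately, we simplify the original proofs but do not claim to improve on the textbook arguments. Section 4 makes the comparison and credits the ingredients.

Section 2 fixes notation and Section 3 contains the proof. We discuss earlier work in Section 4 and conclude in Section 5.

## 2. Preliminaries

We work in the setting of Andersen et al. (2010), with variables $x_1,\ldots,x_n$ over finite domains $D_1,\ldots,D_n$.

### 2.1 Decision Diagrams

**Definition 1 (MDD)** *An MDD $M=(V,E)$ is a directed graph whose nodes are arranged in layers $V_1=\{r\},V_2,\ldots,V_{n+1}=\{\mathbf 1\}$. Each edge $e$ leads from some layer $V_i$ to $V_{i+1}$ and carries a value $v(e)\in D_i$. Edges leaving the same node carry different values, and every node lies on a path $r\leadsto\mathbf 1$.*

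We identify a path $r\leadsto\mathbf 1$ with the assignment it spells, and write $Sol$ for the set of these *solutions*.

An MDD is *merged* if no two nodes have the same set of completions. Any MDD can be merged in polynomial time without changing $Sol$: going up from the last layer, identify nodes whose outgoing edges have the same values and end nodes. Our hardness results therefore hold for merged MDDs as well.

### 2.2 Cost Queries

A cost function $c_j$ is *additive* if $c_j(x)=\sum_i c_{ji}(x_i)$. We call the rational numbers $c_{ji}(a)$ its *entries*. An edge $e$ leaving $V_i$ has cost $c_j(e)=c_{ji}(v(e))$, and the cost of a path is the sum over its edges. For costs $c_1,\ldots,c_k$ and bounds $K_1,\ldots,K_k$, let

$$Sol[K_1,\ldots,K_k]=\{x\in Sol \mid c_j(x)\le K_j \text{ for all } j\}.$$

**Definition 2 (`k-wCVD`)** *Given a set $S\subseteq Sol$ and a partial assignment $\rho$, the valid domain $VD_i$ consists of the values of $x_i$ in those members of $S$ that extend $\rho$. The `k-wCVD` query asks for all valid domains of $S=Sol[K_1,\ldots,K_k]$.*

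**Problem 1 (`k-wCVD-SAT`)** *Given an MDD, $k$ additive costs and $k$ bounds, decide whether $Sol[K_1,\ldots,K_k]$ is nonempty.*

The query with $\rho=\emptyset$ answers the decision problem, so it suffices to prove hardness for the latter. Running times count arithmetic operations, and all numbers that arise have polynomial length.

The only result we use without proof is the NP-hardness of 3-SAT (Cook, 1971; Karp, 1972). This is the problem of deciding whether a conjunction of clauses, each with three not necessarily distinct literals, is satisfiable.

## 3. Configuration With Multiple Costs

We first give the construction and apply it to two costs. We then derive the two algorithms, and finally return to the construction for an unbounded number of costs.

### 3.1 Complexity of the Two-Cost Query

**Lemma 1** *From a 3-SAT formula $\varphi$ one can construct in polynomial time an MDD over Boolean variables $x_1,\ldots,x_n$ and a permutation $\pi$ of $\{1,\ldots,n\}$, such that $\varphi$ is satisfiable if and only if some solution of the MDD satisfies*

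$$x_i=x_{\pi(i)}\qquad (i=1,\ldots,n). \tag{1}$$

**Proof 1** Number the literals of $\varphi$ from left to right by $1,\ldots,n$. Replace the variable in the $i$-th literal by a new variable $x_i$, keeping the sign. Each clause now has three consecutive variables of its own. For each clause take the depth-three tree that spells its seven satisfying assignments, and identify all its leaves with the root of the next tree, or with $\mathbf 1$ for the last clause. The result is an MDD of size $O(n)$ whose solutions are the assignments satisfying the renamed clauses.

Let $\pi$ send each occurrence to the next occurrence of the same original variable, cyclically. Then (1) says that all occurrences of each variable receive the same value. Hence the solutions obeying (1) correspond exactly to the satisfying assignments of $\varphi$. ∎

**Proposition 2** *`2-wCVD-SAT` is NP-hard, even when the variables are Boolean and both costs are linear with strictly positive integer coefficients.*

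**Proof 2** Take the MDD and the permutation of Lemma 1. Two bit strings of the same length are equal exactly when they represent the same binary number. So (1) is equivalent to $\delta(x)=0$, where

$$\delta(x)=\sum_{i=1}^n 2^i x_i-\sum_{i=1}^n 2^i x_{\pi(i)}.$$

After each $x_i$ insert a variable $y_i=1-x_i$, by replacing every edge with value $a$ by a two-edge path with values $a$ and $1-a$. Put $K=\sum_{i=1}^n 2^i$ and

$$c_1=\sum_{i=1}^n 2^i\,(x_i+y_{\pi(i)}),\qquad c_2=\sum_{i=1}^n 2^i\,(y_i+x_{\pi(i)}).$$

On every solution $c_1=K+\delta(x)$ and $c_2=K-\delta(x)$. Thus both costs are at most $K$ if and only if (1) holds. Since $\pi$ is a permutation, each of the $2n$ variables occurs exactly once in each cost, with a positive coefficient. All numbers have $O(n)$ bits. ∎

**Example 1** *The formula $(p\vee q\vee\neg s)\wedge(\neg p\vee q\vee s)$ becomes $(x_1\vee x_2\vee\neg x_3)\wedge(\neg x_4\vee x_5\vee x_6)$, with $\pi=(1\,4)(2\,5)(3\,6)$. The diagram checks the two clauses. The costs compare the strings $x_1x_2x_3x_4x_5x_6$ and $x_4x_5x_6x_1x_2x_3$ as binary numbers.* ◇

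### 3.2 Pseudo-Polynomial Scheme

We index the node labels by the available amount of the first cost, as in the classical dynamic program for constrained shortest paths (Joksch, 1966; Hassin, 1992).

**Proposition 3** *If $K_1$ and the entries of $c_1$ are nonnegative integers, then `2-wCVD` can be answered in $O(|E|\cdot(K_1+1))$ time and $O(|V|\cdot(K_1+1))$ working space. If $K_2$ and the entries of $c_2$ are also nonnegative integers, then $K_1$ may be replaced by $\min\{K_1,K_2\}$ in both estimates.*

**Proof 3** Ignore all edges that disagree with $\rho$. For a node $u$ and an integer $b$, define

$$U[u,b]=\min\{c_2(p)\mid p:r\leadsto u,\ c_1(p)\le b\},$$

$$D[u,b]=\min\{c_2(p)\mid p:u\leadsto \mathbf 1,\ c_1(p)\le b\}.$$

An empty minimum is $\infty$, so both labels are $\infty$ for $b<0$. We store them for $0\le b\le K_1$. In this range $U[r,b]=0$, and splitting off the last edge of a path to $u'\ne r$ gives

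$$U[u',b]=\min_{e:u\to u'}\big\{U[u,b-c_1(e)]+c_2(e)\big\}. \tag{2}$$

This computes $U$ layer by layer. The same recurrence on the reversed diagram computes $D$.

An edge $e:u\to u'$ lies on a solution that extends $\rho$ and respects both bounds if and only if

$$U[u,b]+c_2(e)+D[u',K_1-c_1(e)-b]\le K_2\quad\text{for some } b\in\{0,\ldots,K_1\}. \tag{3}$$

Indeed, given such a solution, take for $b$ the first cost of its part before $e$. Conversely, given (3), use $e$ to join two paths that attain the labels. Hence $VD_i$ consists of the values of the edges that leave $V_i$ and pass test (3).

The two recurrences and the test take $O(K_1+1)$ operations per edge, and each node stores $2(K_1+1)$ labels. For the last claim, exchange the two costs if $K_2<K_1$. ∎

The same proof applies to any fixed $k$. If the first $k-1$ costs have nonnegative integer entries and bounds, read $c_1$, $K_1$ and $b$ as vectors with $k-1$ coordinates, compared coordinatewise. The running time is then $O(|E|\prod_{j<k}(K_j+1))$. For $k=1$ this is the linear-time single-cost algorithm of Andersen et al.

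### 3.3 Approximation Scheme

Like Andersen et al., we round the first cost in the manner of Ibarra and Kim (1975).

**Proposition 4** *Let $K_1$ and the entries of $c_1$ be nonnegative, and let $0<\epsilon\le 1$. There is a set $S$ with*

$$Sol[K_1,K_2]\subseteq S\subseteq Sol[(1+\epsilon)K_1,K_2]$$

*whose valid domains can be computed in $O(|E|\cdot n/\epsilon)$ time for every partial assignment $\rho$.*

**Proof 4** If $K_1=0$, replace each positive entry of $c_1$ by 1 and apply Proposition 3, which gives the exact answer.

Otherwise let $T=\epsilon K_1/n$, and define an additive cost $w$ by $w(e)=\lfloor c_1(e)/T\rfloor$. A solution $p$ has $n$ edges, so

$$T\,w(p)\le c_1(p)\le T\,w(p)+\epsilon K_1. \tag{4}$$

Let $S$ consist of the solutions with $T\,w(p)\le K_1$ and $c_2(p)\le K_2$. The two inequalities in (4) give the two inclusions. Since $w(p)$ is an integer, $T\,w(p)\le K_1$ is equivalent to $w(p)\le\lfloor n/\epsilon\rfloor$. Proposition 3, applied to $w$ and $c_2$, gives the running time. ∎

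The set $S$ does not depend on $\rho$. A user who follows these domains therefore never has to backtrack, and can reach every solution within the original bounds.

The assumptions on the entries in Propositions 3 and 4 are implicit in Andersen et al., whose labels have first coordinate in $\{0,\ldots,K_1\}$. They cannot be dropped unless $P=NP$. With negative entries, the costs $\delta$ and $-\delta$ of Proof 2 give hard instances with both bounds 0. With fractional entries in Proposition 3, the costs $c_1/K$ and $c_2/K$ give hard instances with both bounds 1.

### 3.4 Complexity of the General Query

**Theorem 5** *When $k$ is part of the input, `k-wCVD-SAT` is strongly NP-hard. It is NP-hard even when the variables are Boolean, every cost entry is 0 or 1, and every bound is 1.*

**Proof 5** Take the MDD and the permutation of Lemma 1, with the $n$ additive costs $c_i(x)=x_i+(1-x_{\pi(i)})$. The bound $c_i(x)\le 1$ says that $x_i\le x_{\pi(i)}$. Going around each cycle of $\pi$ shows that these inequalities together are equivalent to (1). ∎

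In these instances, multiplying all bounds by $1+\epsilon$ with $0<\epsilon<1$ admits no new solution. So unless $P=NP$, for unbounded $k$ there is neither a pseudo-polynomial algorithm nor an approximation scheme in the sense of Proposition 4, even if every bound may be exceeded.

## 4. Related Work

We compare the hardness proofs and the algorithms with earlier work in turn.

### 4.1 Hardness Proofs

**Two Costs.** The usual proof for paths with two budgets places the numbers of a Partition or Subset Sum instance along a chain of binary choices. Versions of it appear in network routing (Wang & Crowcroft, 1996), in Andersen et al. (2010), and for counter automata (Beldiceanu, Flener, Pearson, & Van Hentenryck, 2014). That step is short, but it assumes that hard numbers have already been constructed.

Garey and Johnson (1979) construct them by way of three-dimensional matching. The shortest complete route we know uses the direct reduction from 3-SAT to Subset Sum (e.g., Sipser, 1997). It builds a digit table with two numbers per variable and two slack numbers per clause, chooses a target, shows that no carries occur, and verifies the two kinds of columns. The reduction to paths comes after that.

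Lemma 1 and Proposition 2 replace both reductions. The diagram checks the clauses, so the clause columns and slack numbers disappear. The costs compare two bit strings, so the only arithmetic fact needed is the uniqueness of binary notation. The argument relies on the diagram, and does not reprove the hardness of Subset Sum.

**Many Costs.** The strong NP-hardness of Bin Packing, which Andersen et al. use, is obtained by Garey and Johnson through three-dimensional matching, 4-Partition and 3-Partition. Theorem 5 avoids this chain. So does the textbook encoding of each clause as one 0–1 inequality (cf. Karp, 1972), which is at least as short if only (d) is wanted.

**Ingredients.** The individual devices in our reduction are known. Renaming occurrences and checking their agreement separately is the standard way to prove hardness for a conjunction of two decision diagrams with different variable orders (see Fortune, Hopcroft, & Schmidt, 1978; Wegener, 2000). This is the closest earlier argument, and our two costs take the place of its second diagram. Tovey (1984) links the copies of a variable by a cycle of implications. Writing the equality of two bit strings as one linear equation is standard in the study of threshold functions (e.g., Hansen & Podolskii, 2010). Our contribution is to combine these devices into one proof of (a) and (d).

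### 4.2 Labeling Algorithms

Recurrence (2) and its rounded form are classical for constrained shortest paths (Joksch, 1966; Hassin, 1992), and Holzmüller (2017) gives an exposition. Trick (2001) filters the domains of knapsack constraints by dynamic programming, and Sellmann (2004) does so approximately. The notation of upstream and downstream labels follows Andersen et al.

Indexing these labels by budget gives the same worst-case bounds as theirs without dominance tests, list merging or the opposite-direction scan. Their Pareto lists can be much shorter than our arrays, and may well remain preferable in an implementation.

## 5. Conclusions

We have proved the complexity classification of Andersen et al. for additive costs over MDDs from one construction and one recurrence. The construction reduces 3-SAT to finding a solution in which two bit strings agree, a condition that can be expressed by two large costs or by many small ones. For two costs, the recurrence gives the exact algorithm when the first cost has nonnegative integer entries. After rounding, it gives the approximation scheme when those entries are nonnegative rationals.

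## References

Andersen, H. R., Hadzic, T., & Pisinger, D. (2010). Interactive cost configuration over decision diagrams. *Journal of Artificial Intelligence Research*, *37*, 99–139. arXiv:1401.3830.

Beldiceanu, N., Flener, P., Pearson, J., & Van Hentenryck, P. (2014). Propagating regular counting constraints. In *Proceedings of AAAI 2014*. arXiv:1309.7145.

Cook, S. A. (1971). The complexity of theorem-proving procedures. In *Proceedings of STOC 1971*, pp. 151–158.

Fortune, S., Hopcroft, J., & Schmidt, E. M. (1978). The complexity of equivalence and containment for free single variable program schemes. In *Proceedings of ICALP 1978*, pp. 227–240.

Garey, M. R., & Johnson, D. S. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Hansen, K. A., & Podolskii, V. V. (2010). Exact threshold circuits. In *Proceedings of the 25th IEEE Conference on Computational Complexity*, pp. 270–279.

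Hassin, R. (1992). Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, *17*(1), 36–42.

Holzmüller, D. (2017). Improved approximation schemes for the restricted shortest path problem. arXiv:1711.00284.

Ibarra, O. H., & Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, *22*, 463–468.

Joksch, H. C. (1966). The shortest route problem with constraints. *Journal of Mathematical Analysis and Applications*, *14*, 191–197.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum.

Sellmann, M. (2004). The practice of approximated consistency for knapsack constraints. In *Proceedings of AAAI 2004*, pp. 179–184.

Sipser, M. (1997). *Introduction to the Theory of Computation*. PWS.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, *8*(1), 85–89.

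Trick, M. (2001). A dynamic programming approach for consistency and propagation for knapsack constraints. In *Proceedings of CP-AI-OR 2001*, pp. 113–124.

Wang, Z., & Crowcroft, J. (1996). Quality-of-service routing for supporting multimedia applications. *IEEE Journal on Selected Areas in Communications*, *14*(7), 1228–1234.

Wegener, I. (2000). *Branching Programs and Binary Decision Diagrams*. SIAM.
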